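\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Real}{\mathbb R}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\ba}{\bb a}
\newcommand{\bc}{\bb c}
\newcommand{\bd}{\bb d}
\newcommand{\be}{\bb e}
\newcommand{\bv}{\bb v}
\newcommand{\bw}{\bb w}
\newcommand{\bx}{\bb x}
\newcommand{\by}{\bb y}
\newcommand{\bz}{\bb z}
\newcommand{\bG}{\bb G}
\newcommand{\balpha}{\boldsymbol\alpha}
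\newcommand{\blambda}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bleta}{\boldsymbol\eta}
\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bgamma}{\boldsymbol\gamma}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\bOmega}{\boldsymbol\Omega}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{An Optimal-Order Approximation Scheme for Partially Adaptive Robust Control of Fluid Processing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the computation of partially adaptive affine controllers for fluid networks with budgeted arrival uncertainty. Ben-Gigi, Shindin and Shtern obtained a saddle gap of order $L^{-1/4}$ after $L$ Frank--Wolfe iterations. Each iteration calls an exact solver, whose availability is assumed, for an infinite-dimensional linear program. For their most general uncertainty set, they also have to approximate the objective.

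We remove both restrictions. We show that the exact worst-case cost is the value of a convex quadratic program of polynomial size. We then split each of $m$ explicitly given time intervals into $L$ cells, and prove that one primal--dual pair of finite quadratic programs yields a robustly feasible controller with saddle gap at most $\Delta T^2/(8L^2)$. Here $T$ is the horizon and $\Delta$ is the range of rates at which the servers can reduce the holding cost.

For nonnegative costs, a graded grid gives a fully polynomial-time approximation scheme. A $(1+\delta)$-optimal controller with $O(m\delta^{-1/2}\log(2+\kappa))$ pieces, where $\kappa$ is $\Delta T^2$ divided by the optimal cost, can be found with $\delta^{-1/2}\poly(\text{input size},\log(1/\delta))$ expected arithmetic operations. We prove that the number of pieces is of optimal order jointly in $\delta$ and $\kappa$, and that piecewise-polynomial controllers cannot improve the exponent.
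\end{abstract}

\section{Introduction}

In a processing network, servers divide their effort among jobs that wait in buffers, and the operator pays for holding and for processing. The fluid relaxation replaces jobs by continuous flows. Its control problem is a Separated Continuous Linear Program (SCLP), which can be solved by successive discretization \cite{Pullan} or by the SCLP--Simplex algorithm \cite{Weiss}. Robust versions, in which a single control must be feasible for all rates in an uncertainty set, were developed in \cite{BNP,Ship,SBB}.

Ben-Gigi, Shindin and Shtern \cite{BSS} brought affine decision rules \cite{BGGN} to this setting. Their \emph{partially adaptive affine} (PAdA) controllers react to the states observed at finitely many times. They consider three budgeted uncertainty sets in the style of \cite{BS}, denoted $\U_1,\U_2,\U_3$, of which the last generalizes the others. Their main algorithmic result \cite[Theorem~11]{BSS} is that $L$ iterations of a saddle-point Frank--Wolfe method give a saddle gap of order $L^{-1/4}$.

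That result requires two linear minimization oracles (LMOs). The controller oracle is an extension of SCLP--Simplex, which is assumed but not constructed. The uncertainty oracle is constructed for $\U_1$. Its tractability for $\U_3$ is left open, and the objective is truncated instead, at an error of order $1/p$ for $p$ equal observation intervals.

General saddle-point methods need fewer oracle calls. Cox, Juditsky and Nemirovski \cite{CJN} obtain the rate $L^{-1/2}$ for bilinear problems, and a linear rate when the coupling has low dimension; see \cite{GS} for recent upper and lower bounds in the oracle model. In the present problem, however, each call would still be an exact solution of an infinite-dimensional program, so these results do not bound the running time.

Quantitative guarantees without such oracles are known for deterministic problems. Fleischer and Sethuraman \cite{FS} drain a network at cost $(1+\delta)\mathrm{OPT}+\delta'$ in time polynomial in the input size, $1/\delta$ and $\log(1/\delta')$. Wang, Zhang and Yao \cite{WZY} bound the error of a uniform grid by a term of first order in the mesh. Bampou and Kuhn \cite{BK} study polynomial controls as an alternative to grids. These results do not cover the worst-case objective of a PAdA controller, which is a nonlinear function of integrals over the whole horizon.

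{\bf Our Contribution.} We solve the problem of \cite{BSS} to any accuracy, without oracles and with its exact objective, for all three uncertainty sets.
\begin{itemize}
\item The $\U_3$-LMO is a convex quadratic program of polynomial size (Theorem~\ref{thm:lmo}).
\item A grid with $mL$ cells gives a saddle gap of at most $\Delta T^2/(8L^2)$. For nonnegative costs, a graded grid gives a purely multiplicative guarantee in polynomial time (Theorem~\ref{thm:main}, our main result).
\item Both rates are of optimal order, even if the breakpoints are chosen freely (Theorem~\ref{thm:lower}).
\item The arithmetic cost can be made proportional to $\delta^{-1/2}$, up to a polynomial in the input size and $\log(1/\delta)$ (Theorem~\ref{thm:time}). The guarantee of \cite{BSS} requires order $\delta^{-4}$ oracle calls.
\end{itemize}

Several ingredients are borrowed. The robust constraints are reformulated as in \cite{BSS}. Averaging a control over cells is classical \cite{Pullan}, and geometric grids appear in \cite{FS}. The convexity in time of the optimal holding cost is known for deterministic networks; cf.\ \cite{FS,Meyn}. We transfer it to the robust problem through the minimax theorem and turn it into a sharp second-order estimate. Our lower bound uses the counting network of Disser and Skutella \cite{DS}, a simplification of that of Zadeh \cite{Zadeh}. Theorem~\ref{thm:time} uses the linear programming solver of \cite{DLY}.

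{\bf Paper structure.} Section~\ref{sec:model} states the model. Section~\ref{sec:constraints} treats the robust constraints, and Section~\ref{sec:objective} the robust objective. Section~\ref{sec:algorithm} gives the algorithm and the main theorem. Section~\ref{sec:optimality} proves the lower bound and the matching running time.

{\bf Notation.} Vectors and matrices are bold, $\be_k$ is a unit vector, and $\circ$ is the entrywise product. Absolute values and inequalities act entrywise on vectors. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and $|E|$ is the length of an interval $E$. Functions of time that agree almost everywhere are identified. In statements about running time, the data are rational and $\sigma$ is their binary encoding length.

\section{Fluid networks under partially adaptive control}\label{sec:model}

We recall the server-effort model of \cite{BSS}.

\subsection{Network and Uncertainty}

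The network has $K$ buffers, $J$ flows and $I$ servers. Flow $j$ is handled by server $\tilde s(j)$ and drains buffer $\tilde k(j)$ at maximal rate $\mu_j$. A fraction $p_{j,k}$ of it is routed to buffer $k$. Let $G_{k,j}=\mu_j$ if $k=\tilde k(j)$, and $G_{k,j}=-\mu_jp_{j,k}$ otherwise. The admissible efforts form the polytope
\[
\mathcal H=\Bigl\{\bleta\in\Real^J_+:\ \sum_{j:\tilde s(j)=r}\eta_j\le1,\ r\in[I]\Bigr\}.
\]
The initial state is $\balpha$, and the arrival rate is $\hat{\blambda}+\tilde{\blambda}\circ\beps(t)$ with $\hat{\blambda},\tilde{\blambda}\ge0$.

Fix observation times $0=T_0<\dots<T_p=T$, a budget function $\Gamma$, and budgets $\tilde{\bGamma}_i\in\Real_+^K$. With $\mathcal B(\Gamma)=\{\bv\in\Real^K:\|\bv\|_\infty\le1,\ \|\bv\|_1\le\Gamma\}$, let
\[
\U=\Bigl\{\beps\text{ measurable}:\ \beps(t)\in\mathcal B(\Gamma(t)),\ t\in[0,T],\quad
\int_{T_{i-1}}^{T_i}|\beps(t)|\,dt\le\tilde{\bGamma}_i,\ i\in[p]\Bigr\}.
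\]
This is the set $\U_3$. It equals $\U_1$ when every entry of $\tilde{\bGamma}_i$ is $T_i-T_{i-1}$, and $\U_2$ when $\Gamma\equiv K$. We keep the standing hypotheses of \cite{BSS}.

\begin{assumption}
The function $\Gamma:[0,T]\to[0,K]$ is a step function with $q$ pieces. The initial state is nonnegative, and so is the arrival rate for every $\beps\in\U$.
\end{assumption}

\subsection{Robust Model with a PAdA Controller}

Put $\bxi^i=\int_{T_{i-1}}^{T_i}\beps(t)\,dt$ and $\bxi=(\bxi^i)_{i\in[p-1]}$, and let $\Xi$ be the range of $\bxi$ over $\U$. For a tuple $\bv=(\bv^0,\bb V^1,\dots,\bb V^{p-1})$, write $\bv[\bxi]=\bv^0+\sum_i\bb V^i\bxi^i$.

A PAdA controller is a measurable function $\bw=(\bleta^0,\bPhi^1,\dots,\bPhi^{p-1})$ of time with $\bPhi^i=0$ on $[0,T_i]$. With $\bz(t)=\int_0^t\bw(s)\,ds$, its effort and state are
\begin{equation}\label{eq:state}
\bleta(t)=\bw(t)[\bxi],\qquad
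\bx(t)=\balpha+\hat{\blambda}t+\int_0^t\tilde{\blambda}\circ\beps(s)\,ds-\bG\,\bz(t)[\bxi].
\end{equation}
The set $\W$ consists of the controllers with $\bleta(t)\in\mathcal H$ and $\bx(t)\ge0$ for all $t$ and all $\beps\in\U$. It contains the zero controller.

As in \cite{BSS}, column $k$ of $\bPhi^i$ is deleted if $\xi^i_k$ vanishes on $\U$. Deleting further columns affects none of our arguments. Once those with $\tilde\lambda_k=0$ are deleted, \cite[Proposition~1]{BSS} rewrites $\bleta$ as an affine function of the observed states.

The cost and the robust problem are
\[
F(\bw,\beps)=\int_0^T\bigl[\bc^\top\bx(t)+\bd^\top(\bmu\circ\bleta(t))\bigr]dt,\qquad
\bar J(\bw)=\sup_{\beps\in\U}F(\bw,\beps),\qquad \bar J^*=\inf_{\bw\in\W}\bar J(\bw).
\]
We retain an additive constant that \cite{BSS} drops from $F$. It does not change the saddle gap
\[
\Gap(\bw,\beps)=\bar J(\bw)-\inf_{\bw'\in\W}F(\bw',\beps)\ \ge\ \bar J(\bw)-\bar J^*.
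\]
Given both oracles, \cite[Theorem~11]{BSS} bounds this gap by $57(D_{\W}G_{\W}+D_{\U}G_{\U})L^{-1/4}$, where the constants are $L^2$ diameters and gradient bounds. Our bounds use
\[
\Delta=\max_{\bleta,\bleta'\in\mathcal H}\bc^\top\bG(\bleta-\bleta')\le\|\bG^\top\bc\|_1
\qquad\text{and, if $\bar J^*>0$,}\qquad \kappa=\frac{\Delta T^2}{\bar J^*}.
\]
Note that $\Delta$ does not depend on the uncertainty, the observation times or the processing costs.

\begin{example}[The price of a grid]\label{ex:one}
Take one buffer and one server, with $\mu=c=1$, $d=0$, no arrivals and $\alpha=T/(2L)$. Then $\Delta=1$, and serving at full effort costs $T^2/(8L^2)$. An effort that is constant on $[0,T/L]$ is at most $1/2$ there, and so costs at least $T^2/(4L^2)$. A uniform grid with $L$ cells thus loses $\Delta T^2/(8L^2)$. This equals the bound in Theorem~\ref{thm:main}(i).
\end{example}

\section{Robust Constraints on a Grid}\label{sec:constraints}

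We first identify intervals on which the robust constraints do not change form. For $l\in[p]$ and $t\in[T_{l-1},T_l]$, define $\bOmega_l(t)\in\Real^K$ by
\[
\Omega_{l,k}(t)=\min\Bigl\{\int_{T_{l-1}}^t\min\{\Gamma(s),1\}\,ds,\ [\tilde{\bGamma}_l]_k\Bigr\}.
\]
The least value of $\int_{T_{l-1}}^t\epsilon_k(s)\,ds$ over $\U$ is $-\Omega_{l,k}(t)$. It is attained by perturbing only buffer $k$, at the largest allowed rate, until its budget is spent.

\begin{definition}
The \emph{base grid} $\T_0$ consists of the times $T_i$, the jumps of $\Gamma$, and, for each $(l,k)$, the first time at which $\Omega_{l,k}$ reaches $[\tilde{\bGamma}_l]_k$, if there is one. It divides $[0,T]$ into $m\le p(K+1)+q-1$ closed \emph{base intervals} $\I_r$, of lengths $\ell_r$. A \emph{grid} is a finite set $\T=\{0=t_0<\dots<t_N=T\}$ containing $\T_0$. Its \emph{cells} are the intervals $(t_{n-1},t_n]$. The set of feasible controllers that are constant on every cell is denoted by $\W_{\T}$.
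\end{definition}

The next lemma is the content of \cite[Section~4 and Lemma~10]{BSS} in the form that we need.

\begin{lemma}\label{lem:constraints}
There are polytopes $\mathcal P_r$ and polyhedra $\mathcal Q_r$ such that $\bw\in\W$ if and only if, for every $r\in[m]$,
\[
\bw(t)\in\mathcal P_r\ \text{ for almost all }t\in\I_r,\qquad (t,\bz(t))\in\mathcal Q_r\ \text{ for all }t\in\I_r.
\]
Each is a projection of a system of linear inequalities that can be written down in polynomial time. Moreover, $F(\cdot,\beps)$ attains its minimum on $\W$ for every $\beps\in\U$.
\end{lemma}

\begin{proof}
The constraints of $\U$ separate over the observation intervals, so $\Xi$ is a product. Let $\Gamma_r$ be the value of $\Gamma$ inside $\I_r$. The $i$th factor of $\Xi$ consists of the sums $\sum_r\bv_r$, over the base intervals in $[T_{i-1},T_i]$, with $\bv_r\in\ell_r\mathcal B(\Gamma_r)$ and $\sum_r|\bv_r|\le\tilde{\bGamma}_i$. For one inclusion take $\bv_r=\int_{\I_r}\beps$, and for the other take $\beps=\bv_r/\ell_r$ on $\I_r$. Thus $\Xi$ is a projection of a polytope of polynomial size.

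Let $\I_r\subseteq[T_{l-1},T_l]$. Let $\mathcal P_r$ be the set of tuples $\bv$ with $\bb V^i=0$ for $i\ge l$ and $\bv[\bxi]\in\mathcal H$ for all $\bxi\in\Xi$. For $t\in\I_r$, the state depends on $\beps$ only through $\bxi^1,\dots,\bxi^{l-1}$ and $\int_{T_{l-1}}^t\beps$, and these vary independently. Hence we may let $\mathcal Q_r$ be the set of $(t,\bz)$ with $t\in\I_r$ and
\[
\bG\,\bz[\bxi]\le\balpha+\hat{\blambda}t+\tilde{\blambda}\circ\Bigl(\sum_{i<l}\bxi^i-\bOmega_l(t)\Bigr)\qquad\forall\bxi\in\Xi.
\]
The function $\bOmega_l$ is affine on $\I_r$. Dualizing the maximization over $\Xi$ in each row therefore gives the required linear systems.

For $\bv\in\mathcal P_r$, the choice $\bxi=0$ gives $\bv^0\in\mathcal H$. For each retained column $(i,k)$ there is $\beta>0$ such that $\Xi$ contains both vectors whose only nonzero entry is $\xi^i_k=\pm\beta$. This gives $|V^i_{j,k}|\le1/\beta$, so $\mathcal P_r$ is bounded.

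Finally, $\W$ is bounded and convex in $L^2$. It is closed, because along a subsequence of a convergent sequence $\bw$ converges almost everywhere and $\bz$ converges uniformly. So $\W$ is weakly compact, and the continuous affine functional $F(\cdot,\beps)$ attains its minimum.
\end{proof}

\begin{lemma}\label{lem:average}
Let $\bw\in\W$ and $[s,t]\subseteq\I_r$. Replacing $\bw$ on $[s,t]$ by its mean gives a controller in $\W$. This replaces $\bz$ by its chord on $[s,t]$, leaves $\bz$ unchanged elsewhere, and preserves the total processing cost for every $\beps$.
\end{lemma}

\begin{proof}
The statement about $\bz$ is immediate. The mean lies in $\mathcal P_r$, and the graph of the chord lies in $\mathcal Q_r$, because both sets are convex. The total processing cost is $(\bd\circ\bmu)^\top\bz(T)[\bxi]$.
\end{proof}

By the same convexity, a controller that is constant on cells needs the constraints $\mathcal Q_r$ only at grid points. Hence $\W_{\T}$ is a polytope, given as a projection of a linear system of polynomial size.

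\section{Exact Reformulation of the Robust Objective}\label{sec:objective}

We now maximize $\int_0^T\bb q(t)^\top\beps(t)\,dt$ over $\U$ for a piecewise-affine $\bb q$. The timing of the perturbation matters as well as its total size. We therefore use switching times as variables.

\subsection{A Single Interval}

Fix $\ell>0$, a constant $\Gamma\in[0,K]$ and $\ba\in\Real^K$. List the $\bar K=2K+1$ vectors $\bb0,\pm\be_1,\dots,\pm\be_K$ as $\bv_1,\dots,\bv_{\bar K}$, so that $s_j=\ba^\top\bv_j$ is nonincreasing in $j$.

Cut $[0,\Gamma]$ at the points of $\mathbb Z\cup(\Gamma+\mathbb Z)$. We call the resulting intervals \emph{layers}; there are at most $2K$. If $E$ is a layer and $E+1\subseteq[0,\Gamma]$, then $E+1$ is a layer. The layers thus form at most two chains $E,E+1,E+2,\dots$. One layer from each chain has total length at most one.

Each layer will be spent on $\bv_1,\dots,\bv_{\bar K}$ in this order, leaving $\bv_j$ at time $\theta_{j,E}$. This resembles the ordered schedules used for preemptive parallel machines in \cite{Baptiste}. Let $\Theta(\ell,\Gamma,\ba)$ be the polytope defined by
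\begin{align}
&0=\theta_{0,E}\le\theta_{1,E}\le\dots\le\theta_{\bar K,E}=\ell&&\text{for all layers }E,\label{eq:order}\\
&\theta_{j,E+1}\le\theta_{j-1,E}&&\text{if $\bv_j\ne\bb0$ and $E,E+1$ are layers}.\label{eq:interlace}
\end{align}
For $\btheta$ in this polytope, define
\begin{gather*}
\omega_j(t)=\sum_E|E|\,\mathbf 1\{\theta_{j-1,E}<t\le\theta_{j,E}\},\qquad
\beps_{\btheta}(t)=\sum_j\omega_j(t)\bv_j,\\
\bzeta(\btheta)=\sum_{j,E}|E|(\theta_{j,E}-\theta_{j-1,E})\bv_j,\qquad
\bar{\bzeta}(\btheta)=\sum_{j,E}|E|(\theta_{j,E}-\theta_{j-1,E})|\bv_j|,\\
g(\btheta)=\frac12s_{\bar K}\Gamma\ell^2+\frac12\sum_{j=1}^{\bar K-1}\sum_E(s_j-s_{j+1})|E|\,\theta_{j,E}^2.
\end{gather*}
The maps $\bzeta$ and $\bar{\bzeta}$ are linear, and $g$ is a separable convex quadratic.

\begin{lemma}\label{lem:interval}
\leavevmode
\begin{enumerate}
\item[(i)] For $\btheta\in\Theta(\ell,\Gamma,\ba)$, the function $\beps_{\btheta}$ takes values in $\mathcal B(\Gamma)$, and
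\[
\int_0^\ell\beps_{\btheta}\,dt=\bzeta(\btheta),\qquad\int_0^\ell|\beps_{\btheta}|\,dt\le\bar{\bzeta}(\btheta),\qquad\int_0^\ell t\,\ba^\top\beps_{\btheta}\,dt=g(\btheta).
\]
\item[(ii)] For every measurable $\beps:[0,\ell]\to\mathcal B(\Gamma)$, there is $\btheta\in\Theta(\ell,\Gamma,\ba)$ with
\[
\int_0^\ell\beps\,dt=\bzeta(\btheta),\qquad\int_0^\ell|\beps|\,dt=\bar{\bzeta}(\btheta),\qquad\int_0^\ell t\,\ba^\top\beps\,dt\ge g(\btheta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:order}, $\sum_j\omega_j=\Gamma$ on $(0,\ell]$, so $\|\beps_{\btheta}(t)\|_1\le\Gamma$. If $\bv_j\ne\bb0$, then \eqref{eq:order} and \eqref{eq:interlace} show that the intervals $(\theta_{j-1,E},\theta_{j,E}]$ are pairwise disjoint along each chain. Hence $\omega_j\le1$. Every entry of $\beps_{\btheta}(t)$ is thus a difference of two numbers in $[0,1]$.

The first two relations follow by integration and the triangle inequality. The third integral equals $\frac12\sum_{j,E}|E|s_j(\theta_{j,E}^2-\theta_{j-1,E}^2)$, which is $g(\btheta)$ after summation by parts.

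(ii) Put $\hat\omega_j(t)=(\bv_j^\top\beps(t))_+$ if $\bv_j\ne\bb0$, and $\hat\omega_j(t)=\Gamma-\|\beps(t)\|_1$ if $\bv_j=\bb0$. Then $\beps=\sum_j\hat\omega_j\bv_j$ and $|\beps|=\sum_j\hat\omega_j|\bv_j|$. The partial sums $S_j=\hat\omega_1+\dots+\hat\omega_j$ increase from $S_0=0$ to $S_{\bar K}=\Gamma$. Define
\[
f_{j,E}(t)=\frac{|E\cap(-\infty,S_j(t)]|}{|E|}\in[0,1],\qquad\theta_{j,E}=\int_0^\ell f_{j,E}(t)\,dt.
\]
Then \eqref{eq:order} holds. If $\bv_j\neq\bb0$, we have $S_j-1\le S_{j-1}$, so $f_{j,E+1}\le f_{j-1,E}$. This gives \eqref{eq:interlace}.

Since $S_j=\sum_E|E|f_{j,E}$, we have $\int_0^\ell\hat\omega_j=\sum_E|E|(\theta_{j,E}-\theta_{j-1,E})$, which proves the two equalities. Finally,
\[
\ba^\top\beps=s_{\bar K}\Gamma+\sum_{j=1}^{\bar K-1}\sum_E(s_j-s_{j+1})|E|f_{j,E}.
\]
A function $f:[0,\ell]\to[0,1]$ with integral $\theta$ satisfies $\int_0^\ell tf\,dt\ge\theta^2/2$, because $(t-\theta)(f(t)-\mathbf 1\{t\le\theta\})\ge0$. As $s_j\ge s_{j+1}$, the inequality follows.
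\end{proof}

\subsection{Computing the $\U$-LMO under $\U_3$}

Let $\bb q(t)=\bb q_n-(t-t_{n-1})\ba_n$ on the $n$th cell of a grid. Apply the construction on each cell, shifted to start at zero, to obtain $\Theta_n,\bzeta_n,\bar{\bzeta}_n,g_n$. Let $\Theta$ be the set of $\btheta=(\btheta_n)_n\in\prod_n\Theta_n$ such that
\[
\sum_{n:\,T_{i-1}<t_n\le T_i}\bar{\bzeta}_n(\btheta_n)\le\tilde{\bGamma}_i,\qquad i\in[p].
\]
Let $\beps_{\btheta}$ be the concatenation of the functions $\beps_{\btheta_n}$. None of these objects depends on the intercepts $\bb q_n$.

\begin{theorem}\label{thm:lmo}
For every $\btheta\in\Theta$, the piecewise-constant function $\beps_{\btheta}$ lies in $\U$, and
\begin{equation}\label{eq:lmo}
\int_0^T\bb q^\top\beps_{\btheta}\,dt=\sum_{n=1}^N\bigl[\bb q_n^\top\bzeta_n(\btheta_n)-g_n(\btheta_n)\bigr].
\end{equation}
If $\btheta$ maximizes \eqref{eq:lmo} over $\Theta$, then $\beps_{\btheta}$ maximizes $\int_0^T\bb q^\top\beps\,dt$ over $\U$. The $\U$-LMO is thus a convex quadratic program with $O(NK^2)$ variables and constraints.
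\end{theorem}

\begin{proof}
The first statement is Lemma~\ref{lem:interval}(i), applied on each cell. Given $\beps\in\U$, Lemma~\ref{lem:interval}(ii) yields a $\btheta$ that uses the same interval budgets, and so lies in $\Theta$. Its value in \eqref{eq:lmo} is at least $\int_0^T\bb q^\top\beps\,dt$.
\end{proof}

\subsection{The Robust Problem on a Grid}

Put $\bb h(t)=\bd\circ\bmu-(T-t)\bG^\top\bc$. Define the linear map $\by=\by(\bw)$ by $y^0=\int_0^T\bb h^\top\bleta^0dt$ and $\by^i=\int_0^T(\bPhi^i)^\top\bb h\,dt$. By \eqref{eq:state} and Fubini's theorem,
\begin{equation}\label{eq:F}
F(\bw,\beps)=\bc^\top\bigl(T\balpha+\tfrac12T^2\hat{\blambda}\bigr)+y^0+\sum_{i=1}^{p-1}(\by^i)^\top\bxi^i+\int_0^T(T-t)(\tilde{\blambda}\circ\bc)^\top\beps(t)\,dt.
\end{equation}
On each base interval, the coefficient of $\beps(t)$ is affine in $t$, and its slope does not depend on $\bw$. Theorem~\ref{thm:lmo}, applied on $\T_0$, therefore gives one polytope $\Theta=\{\btheta:\bb A\btheta\le\bb b\}$ that serves all controllers:
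\begin{equation}\label{eq:Ftheta}
F(\bw,\beps_{\btheta})=f_0+y^0+(\bb C\by+\bb f)^\top\btheta-\tfrac12\btheta^\top\bb D\btheta,\qquad
\bar J(\bw)=\max_{\btheta\in\Theta}F(\bw,\beps_{\btheta}).
\end{equation}
Here $\bb D$ is diagonal and nonnegative, and $\bb A,\bb b,\bb C,\bb D,\bb f,f_0$ are computable in polynomial time. Quadratic programming duality gives $\bar J(\bw)=\Psi(\by(\bw))$, where
\begin{equation}\label{eq:Psi}
\Psi(\by)=f_0+y^0+\min_{\bgamma\ge0,\ \bb s}\Bigl\{\bb b^\top\bgamma+\tfrac12\bb s^\top\bb D\bb s:\ \bb A^\top\bgamma+\bb D\bb s=\bb C\by+\bb f\Bigr\}.
\end{equation}
For every $\by$, the minimum is attained with $\bb s$ equal to a maximizing $\btheta$, whose entries lie in $[0,T]$.

\begin{proposition}\label{prop:saddle}
For every grid $\T$, two convex quadratic programs yield $\bw_{\T}\in\W_{\T}$ and a piecewise-constant $\beps_{\T}\in\U$ with
\[
\bar J(\bw_{\T})=\min_{\bw\in\W_{\T}}\bar J(\bw)=\min_{\bw\in\W_{\T}}F(\bw,\beps_{\T}).
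\]
They can be solved exactly in time polynomial in $\sigma$ and the encoding length of $\T$.
\end{proposition}

\begin{proof}
The first program minimizes \eqref{eq:Psi} jointly over $\bw\in\W_{\T}$, $\bgamma$ and $\bb s$. The second maximizes $\min_{\bw\in\W_{\T}}F(\bw,\beps_{\btheta})$ over $\Theta$, with the inner linear program replaced by its dual. We let $\beps_{\T}=\beps_{\btheta}$ for a maximizer $\btheta$.

The function in \eqref{eq:Ftheta} is affine in $\bw$ and concave in $\btheta$ on a product of nonempty polytopes. The two optimal values thus agree by the minimax theorem. Convex quadratic programs with rational data have rational optimal solutions that can be found in polynomial time \cite{KTK}.
\end{proof}

\section{Establishing an Oracle-Free Min-Max Algorithm}\label{sec:algorithm}

By Proposition~\ref{prop:saddle},
\begin{equation}\label{eq:gap}
\Gap(\bw_{\T},\beps_{\T})=\min_{\bw\in\W_{\T}}F(\bw,\beps_{\T})-\min_{\bw\in\W}F(\bw,\beps_{\T}).
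\end{equation}
We therefore do not have to approximate an optimal robust controller in all scenarios at once. It suffices to approximate a robustly feasible best response to a single scenario. We show that such a response has a convex holding cost, and that the loss from the grid is the error of the trapezoidal rule.

\subsection{The Discretization Error}

Let $P(t)=(t-t_{n-1})(t_n-t)$ on the $n$th cell of $\T$, and let $\rho(t)=\dist(t,\T_0)$.

\begin{lemma}\label{lem:trapezoid}
Let $\phi$ be a convex Lipschitz function on $\I_r=[a,b]$ whose slopes lie in an interval of length $\Delta$. Let $\hat\phi$ be its piecewise-affine interpolant at the grid points. Suppose that $P\le\beta_0\rho^2+\beta_r$ on $\I_r$, with $\beta_0,\beta_r\ge0$, and that $\beta_0=0$ or $\phi\ge0$. Then
\[
\int_a^b(\hat\phi-\phi)\,dt\le\beta_0\int_a^b\phi\,dt+\frac{\Delta\beta_r}2.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the Stieltjes measure of the right derivative $\phi'$ on $(a,b)$. Its mass is at most $\Delta$. Up to an affine function, $\phi(t)=\int(t-s)_+\,d\nu(s)$. The integrated interpolation error of $t\mapsto(t-s)_+$ is $P(s)/2$. Therefore
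\[
\int_a^b(\hat\phi-\phi)\,dt=\frac12\int P\,d\nu\le\frac{\beta_0}2\int\rho^2d\nu+\frac{\Delta\beta_r}2.
\]
It remains to show that $\frac12\int\rho^2d\nu\le\int_a^b\phi$ when $\phi\ge0$. Write $\nu=\nu_++\nu_-$, where $\nu_+$ and $\nu_-$ are the Stieltjes measures of the nondecreasing functions $\max\{\phi',0\}$ and $\min\{\phi',0\}$. For every $t$,
\begin{align*}
\phi(t)\ge\phi(t)-\min\phi&=\int_a^t\max\{\phi'(s),0\}\,ds-\int_t^b\min\{\phi'(s),0\}\,ds\\
&\ge\int(t-s)_+\,d\nu_+(s)+\int(s-t)_+\,d\nu_-(s).
\end{align*}
Integration over $t$ gives
\[
\int_a^b\phi\,dt\ge\frac12\int(b-s)^2d\nu_+(s)+\frac12\int(s-a)^2d\nu_-(s)\ge\frac12\int\rho^2d\nu.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:gap}
Suppose that $P\le\beta_0\rho^2+\beta_r$ on $\I_r$ for every $r\in[m]$, with $\beta_0,\dots,\beta_m\ge0$. If $\beta_0=0$, or if $\bc,\bd\ge0$, then
\[
\Gap(\bw_{\T},\beps_{\T})\le\beta_0\bar J^*+\frac\Delta2\sum_{r=1}^m\beta_r.
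\]
\end{proposition}

\begin{proof}
Let $\bar{\beps}$ be obtained by averaging $\beps_{\T}$ over each base interval. Then $\bar{\beps}\in\U$, by convexity of $\mathcal B(\Gamma_r)$ and the triangle inequality. The two scenarios have the same $\bxi$. By \eqref{eq:F}, the difference $F(\bw,\beps_{\T})-F(\bw,\bar{\beps})$ does not depend on $\bw$. We may thus replace $\beps_{\T}$ by $\bar{\beps}$ on the right of \eqref{eq:gap}.

Let $\bw^*$ minimize $F(\cdot,\bar{\beps})$ over $\W$, and let $\phi(t)=\bc^\top\bx(t)$ for the pair $(\bw^*,\bar{\beps})$. On $\I_r$, the derivative of $\phi$ is a constant minus $\bc^\top\bG\bleta(t)$, with $\bleta(t)\in\mathcal H$. So the slopes of $\phi$ on $\I_r$ lie in an interval of length $\Delta$.

We claim that $\phi$ is convex on $\I_r$. Otherwise $\phi$ exceeds one of its chords at some point. Let $(s,t)$ be a connected component of the set where it exceeds that chord. Then $\phi$ lies strictly above its chord over $[s,t]$ throughout $(s,t)$. Average $\bw^*$ on $[s,t]$. By Lemma~\ref{lem:average}, the result is feasible and has the same processing cost. Since $\bar{\beps}$ is constant on $\I_r$, this replaces $\phi$ by its chord on $[s,t]$ and does not change it elsewhere. The cost strictly decreases, a contradiction.

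Now average $\bw^*$ on every cell to obtain $\hat{\bw}\in\W_{\T}$. For the same reasons,
\[
\Gap(\bw_{\T},\beps_{\T})\le F(\hat{\bw},\bar{\beps})-F(\bw^*,\bar{\beps})=\int_0^T(\hat\phi-\phi)\,dt.
\]
If $\bc,\bd\ge0$, then $\phi\ge0$ and $\int_0^T\phi\le F(\bw^*,\bar{\beps})\le\bar J^*$. Summing Lemma~\ref{lem:trapezoid} over $r$ completes the proof.
\end{proof}

\subsection{The Algorithm and its Guarantee}

The \emph{uniform grid} $\T(L)$ splits each base interval into $L$ equal cells. For $R\ge1$, the \emph{graded grid} $\T(L,R)$ first cuts $\I_r$ at the distances $2^{-1}\ell_r,\dots,2^{-R}\ell_r$ from each endpoint. It then splits each of the resulting $2R$ blocks into $L$ equal cells.

\begin{algorithm}[ht]
\caption{Grid min-max algorithm}\label{alg:grid}
\begin{algorithmic}[1]
\State {\bf Input:} $L\in\mathbb N$ and a mode, \emph{additive} or (if $\bc,\bd\ge0$) \emph{relative}.
\If{the mode is additive}
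\State Set $\T=\T(L)$.
\Else
\State Compute $V=\bar J(\bw_{\T_0})$ by Proposition~\ref{prop:saddle}.
\State If $V=0$, set $\T=\T_0$. Otherwise set $R=\lceil\log_2(2+\Delta T^2/V)\rceil$ and $\T=\T(L,R)$.
\EndIf
\State {\bf Output:} the pair $(\bw_{\T},\beps_{\T})$ of Proposition~\ref{prop:saddle}.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\U$ be any of $\U_1,\U_2,\U_3$, and let $L\in\mathbb N$. Algorithm~\ref{alg:grid} returns piecewise-constant $\bw_{\T}\in\W$ and $\beps_{\T}\in\U$ with the following properties.
\begin{enumerate}
\item[(i)] In the additive mode, $\T$ has $mL$ cells and
\[
\bar J(\bw_{\T})-\bar J^*\le\Gap(\bw_{\T},\beps_{\T})\le\frac{\Delta}{8L^2}\sum_{r=1}^m\ell_r^2\le\frac{\Delta T^2}{8L^2}.
\]
\item[(ii)] In the relative mode,
\[
\bar J(\bw_{\T})-\bar J^*\le\Gap(\bw_{\T},\beps_{\T})\le\frac{3}{8L^2}\,\bar J^*.
\]
The grid has at most $2mL\lceil\log_2(2+\kappa)\rceil$ cells if $\bar J^*>0$, and $m$ cells if $\bar J^*=0$.
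\item[(iii)] In both modes, the number of bit operations is polynomial in $\sigma$ and $L$.
\end{enumerate}
In particular, for nonnegative costs, the choice $L=\lceil\delta^{-1/2}\rceil$ gives a fully polynomial-time approximation scheme.
\end{theorem}

\begin{proof}
(i) On a cell of length $h$ we have $P\le h^2/4$. Apply Proposition~\ref{prop:gap} with $\beta_0=0$ and $\beta_r=\ell_r^2/(4L^2)$.

(ii) We first compare $V$ with $\bar J^*$. For the base grid and every $\beta_0>0$, we have $P\le\ell_r\rho\le\beta_0\rho^2+\ell_r^2/(4\beta_0)$ on $\I_r$. Proposition~\ref{prop:gap} gives
\begin{equation}\label{eq:V}
0\le\bar J^*\le V\le(1+\beta_0)\bar J^*+\frac{\Delta T^2}{8\beta_0}.
\end{equation}
Hence $V=0$ if and only if $\bar J^*=0$. In that case the gap is zero, because $F\ge0$.

Suppose that $\bar J^*>0$. Taking the infimum over $\beta_0$ in \eqref{eq:V} yields $V\le(1+\sqrt\kappa)\bar J^*$. Thus $\kappa_0=\Delta T^2/V$ satisfies $\kappa_0\le\kappa\le\kappa_0(1+\sqrt\kappa)$, which forces $\sqrt\kappa\le1+\kappa_0$. Since $R=\lceil\log_2(2+\kappa_0)\rceil$, we obtain
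\begin{equation}\label{eq:R}
R\le\lceil\log_2(2+\kappa)\rceil,\qquad4^R\ge\kappa,\qquad\bar J^*\ge2^{-R}V.
\end{equation}
The first inequality bounds the number of cells, which is $2mLR$.

In the two outermost blocks of $\I_r$, the cells have length $2^{-R}\ell_r/L$. Every other block has length equal to its distance from $\T_0$, so the cell containing $t$ has length at most $\rho(t)/L$. Therefore $P\le(\rho^2+4^{-R}\ell_r^2)/(4L^2)$ on $\I_r$. Proposition~\ref{prop:gap} and \eqref{eq:R} give
\[
\Gap(\bw_{\T},\beps_{\T})\le\frac1{4L^2}\Bigl(\bar J^*+\frac12\,4^{-R}\Delta T^2\Bigr)\le\frac3{8L^2}\bar J^*.
\]

(iii) The rational number $V$ is computed in time polynomial in $\sigma$, so $R\le\poly(\sigma)$. The encoding length of the grid is then polynomial in $\sigma$ and $L$, and Proposition~\ref{prop:saddle} applies.
\end{proof}

\section{Optimality of the Rates}\label{sec:optimality}

Example~\ref{ex:one} shows that the constant $1/8$ is sharp for the uniform grid. In that example, however, one well-placed breakpoint removes the error. We now give small networks for which no choice of breakpoints improves the order, and then match this bound in running time.

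\subsection{A Network with Nearly Quadratic Cost}

The following graph $\mathcal N_M$, for $M\ge1$, is the counting network of \cite[Section~3.1]{DS} with shifted and rescaled data. Its nodes are $A_0,B_0,\dots,A_M,B_M$. For each $i\in[M]$, it has four arcs of capacity $2^{-i}$:
\begin{itemize}
\item the \emph{free} arcs $A_{i-1}\to A_i$ and $B_i\to B_{i-1}$, of cost $0$;
\item the \emph{cross} arcs $A_{i-1}\to B_i$ and $A_i\to B_{i-1}$, of cost $2^{-i}$.
\end{itemize}
The \emph{central} arc $A_M\to B_M$ has capacity $2^{-M}$ and cost $2^{-M-1}$. We write $\mu_j$ and $d_j$ for the capacity and cost of arc $j$.

For $s\in[0,1]$, define potentials by $\pi_{A_0}(s)=0$, $\pi_{B_0}(s)=s$ and
\[
\pi_{A_i}=\max\{\pi_{A_{i-1}},\ \pi_{B_{i-1}}-2^{-i}\},\qquad
\pi_{B_i}=\min\{\pi_{B_{i-1}},\ \pi_{A_{i-1}}+2^{-i}\}.
\]
By induction, they are Lipschitz and nondecreasing in $s$, and they vanish at $s=0$. For an arc $j$ from $k$ to $k'$, put $\varrho_j=\pi_{k'}-\pi_k-d_j$. Let $H(s)=\sum_j\mu_j\varrho_j(s)_+$.

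\begin{lemma}\label{lem:gadget}
\leavevmode
\begin{enumerate}
\item[(i)] We have $H(s)=\frac12s^2-\frac12\dist(s,2^{-M}\mathbb Z)^2$. Between consecutive multiples of $2^{-M}$, the function $\varrho_j$ of the central arc is affine, with range $[-2^{-M-1},2^{-M-1}]$.
\item[(ii)] The least cost of a static flow of value $v\in[0,1]$ from $A_0$ to $B_0$ lies between $v^2/2$ and $v^2/2+4^{-M}/8$. It equals $v^2/2$ if $v\in2^{-M}\mathbb Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\psi_i=\pi_{B_i}-\pi_{A_i}$ and $e_i=(\psi_{i-1}-2^{-i})_+$. Then $\pi_{A_i}=\pi_{A_{i-1}}+e_i$ and $\pi_{B_i}=\pi_{B_{i-1}}-e_i$, so
\[
\psi_i=\min\{\psi_{i-1},\ 2^{1-i}-\psi_{i-1}\}.
\]
By induction, $\psi_i$ is affine between consecutive multiples of $2^{-i}$, with range $[0,2^{-i}]$. The central arc has $\varrho_j=\psi_M-2^{-M-1}$, which proves the second claim.

At level $i$, the free arcs have $\varrho_j=e_i$, and the cross arcs have $\varrho_j=\psi_{i-1}-2^{-i}-e_i\le0$. This level contributes $2^{1-i}e_i=(\psi_{i-1}^2-\psi_i^2)/2$ to $H$. Hence
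\[
H(s)=\tfrac12(s^2-\psi_M^2)+2^{-M}(\psi_M-2^{-M-1})_+=\tfrac12s^2-\tfrac12\min\{\psi_M,2^{-M}-\psi_M\}^2,
\]
and the last minimum is $\dist(s,2^{-M}\mathbb Z)$.

(ii) A static flow $\bb u$ of value $v$ costs $sv-\sum_j\varrho_j(s)u_j\ge sv-H(s)$. Taking $s=v$ gives the lower bound.

For the upper bound, we send $v\in[0,2^{-i}]$ from $A_i$ to $B_i$, by downward induction on $i$. For $i=M$, the cost exceeds $v^2/2$ by $v(2^{-M}-v)/2\le4^{-M}/8$, which vanishes on $\{0,2^{-M}\}$. To pass from $i$ to $i-1$, send a value $v\le2^{-i}$ along the free arcs and the inner network. For $v=2^{-i}+u$ with $0<u\le 2^{-i}$, saturate the free arcs, send $u$ on each cross arc, and send $2^{-i}-u$ through the inner network. The cross arcs cost
\[
2^{1-i}u=\tfrac12(2^{-i}+u)^2-\tfrac12(2^{-i}-u)^2.
\]
In both cases the excess over $v^2/2$ equals that of the inner flow, whose value lies in $2^{-M}\mathbb Z$ if $v$ does.
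\end{proof}

\subsection{A Lower Bound on the Number of Pieces}

\begin{theorem}\label{thm:lower}
For all integers $M,R\ge1$, there is a fluid network with $O(MR)$ buffers, flows and servers, encoding length $\poly(M,R)$, nonnegative costs and
\[
T=m=1,\qquad\Delta=\frac{4^R-1}3,\qquad\frac R3\le\bar J^*\le\frac R2,
\]
for which the following holds. Let $\bw\in\W$ be a polynomial of degree at most $D$ on each of $N$ intervals that partition $[0,1]$. If $(D+1)N+D(R-1)\le2^{M-2}R$, then
\[
\bar J(\bw)-\bar J^*\ge\frac{4^{-M}R}{64}.
\]
\end{theorem}

\begin{proof}
We take $p=1$, no arrivals and zero budgets.

{\bf One copy.} Make each node of $\mathcal N_M$ a buffer with holding cost $1$. Make each arc a flow with its own server, rate $\mu_j$ and processing cost $d_j$. Add an exit flow from $B_0$, with its own server, rate $1$ and cost $0$. Buffer $A_0$ starts at level $1/2$, and the others start empty.

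Consider a feasible control, with arc rates $\bb u(t)$ and exit rate $v(t)$. Its cost on $[0,1]$ is
\begin{equation}\label{eq:copycost}
\frac12+\int_0^1\bigl[\bd^\top\bb u(t)-(1-t)v(t)\bigr]dt.
\end{equation}
By flow conservation, the integrand equals $\bpi(1-t)^\top\dot{\bx}(t)-\sum_j\varrho_j(1-t)u_j(t)$. We have $\bpi(0)=0$ and $\bpi(1)^\top\bx(0)=0$. Integration by parts thus gives
\[
\int_0^1\bpi(1-t)^\top\dot{\bx}(t)\,dt=\int_0^1\bpi'(1-t)^\top\bx(t)\,dt\ge0.
\]
Put $J_0=\frac12-\int_0^1H(s)\,ds=\frac13+4^{-M}/24$. It follows that \eqref{eq:copycost} is at least
\begin{equation}\label{eq:slackness}
J_0+\sum_j\int_0^1\mu_j\bigl[\varrho_j(1-t)_+-\varrho_j(1-t)\eta_j(t)\bigr]dt.
\end{equation}
All these integrands are nonnegative, since $0\le\eta_j\le1$.

The value $J_0$ is attained. Let $v(t)$ be a multiple of $2^{-M}$ nearest to $1-t$, and use a cheapest static flow of that value. By Lemma~\ref{lem:gadget}, the integrand of \eqref{eq:copycost} is then $-H(1-t)$. Since $\int_0^1v=1/2$, this control is feasible and empties the network by time $1$.

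Now take an interval between consecutive multiples of $2^{-M}$, on which $\eta_j-1/2$ does not change sign for the central arc $j$. On one half of it, the central integrand in \eqref{eq:slackness} is at least $2^{-M}|\varrho_j|/2$. By Lemma~\ref{lem:gadget}(i), the interval contributes at least
\begin{equation}\label{eq:loss}
2^{-M-1}\int_0^{2^{-M-1}}s\,ds=\frac{8^{-M}}{16}.
\end{equation}

{\bf Many time scales.} Take disjoint copies $r=0,\dots,R-1$. In copy $r$, multiply the initial state by $2^{-r}$, the holding costs by $4^r$ and the processing costs by $2^r$. After rescaling time, this copy on $[0,2^{-r}]$ is the problem above, with the same cost. Its later cost is nonnegative, and is zero if it is empty by time $2^{-r}$. Hence $\bar J^*=RJ_0$. Only the exit flows contribute to $\bc^\top\bG$, so $\Delta=\sum_r4^r$.

Split the window $(2^{-r-1},2^{-r})$ into $2^{M-1}$ equal \emph{test intervals}. Call one \emph{bad} if the central effort of copy $r$, minus $1/2$, changes sign on it. The windows are disjoint, so at most $N-1$ test intervals have a breakpoint of $\bw$ in their interior. At most $N+R-1$ pairs of a piece and a window overlap, and each pair accounts for at most $D$ further bad intervals.

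Thus at most $N-1+D(N+R-1)\le2^{M-2}R$ of the $2^{M-1}R$ test intervals are bad. Each of the others contributes at least \eqref{eq:loss}, and $2^{M-2}R\cdot8^{-M}/16=4^{-M}R/64$.
\end{proof}

\begin{corollary}\label{cor:lower}
\leavevmode
\begin{enumerate}
\item[(i)] For all $N\ge1$ and $D\ge0$, there is a network with $m=1$ and $O(\log(2(D+1)N))$ buffers on which every feasible controller with $N$ polynomial pieces of degree at most $D$ satisfies
\[
\bar J(\bw)-\bar J^*\ge\frac{2^{-12}\,\Delta T^2}{(D+1)^2N^2}.
\]
\item[(ii)] For every $0<\delta<1/128$, there are networks with $m=1$ and arbitrarily large $\kappa$ on which every $(1+\delta)$-optimal piecewise-constant controller has at least $\delta^{-1/2}\lceil\log_2(2+\kappa)\rceil/138$ pieces.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), take $R=1$ and $4(D+1)N\le2^M<8(D+1)N$.

For (ii), take any $R$, $D=0$, and the largest $M$ with $4^M<1/(32\delta)$. Then $4^{-M}R/64>\delta\bar J^*$, so the number of pieces exceeds $2^{M-2}R\ge\delta^{-1/2}R/46$. Since $\kappa\le4^R-1$, we have $\lceil\log_2(2+\kappa)\rceil\le3R$. Finally, $\kappa\to\infty$ as $R\to\infty$.
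\end{proof}

For $R=1$, the networks in the proof of (ii) have encoding length $\poly(\log(1/\delta))$. Hence no algorithm that lists the pieces of its controller runs in time $\delta^{-a}\poly(\sigma,\log(1/\delta))$ with $a<1/2$, whatever oracles it may call.

\subsection{A Matching Running Time}

We use the following result of Dong, Lee and Ye \cite[Theorem~1.1]{DLY}, in which time counts arithmetic operations. Consider a linear program
\[
\min\{\bb g^\top\bb u:\ \bb E\bb u=\bb r,\ \bb u^-\le\bb u\le\bb u^+\}
\]
with $n$ variables and $\bb E$ of full row rank. Join two rows if they share a variable, and suppose that a tree decomposition of this graph of width $\tau$ is given. Suppose also that some feasible point has distance at least $r_0>0$ from each of its bounds. Put $R_0=\|\bb u^+-\bb u^-\|_2$. Then, for $0<\varepsilon\le1/2$, an exactly feasible point with objective error at most $\varepsilon\|\bb g\|_2R_0$ can be found in expected time $\widetilde O(n\tau^2\log(R_0/(\varepsilon r_0)))$.

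\begin{theorem}\label{thm:time}
Let $\bc,\bd\ge0$ and $0<\delta<1$. A randomized algorithm finds a piecewise-constant $\bw\in\W$ with $\bar J(\bw)\le(1+\delta)\bar J^*$, using $\delta^{-1/2}\poly(\sigma,\log(1/\delta))$ arithmetic operations in expectation.
\end{theorem}

\begin{proof}
Let $\Sigma$ stand for a polynomial in $\sigma$ and $\log(1/\delta)$ that may change from line to line. Compute $V$ as in Algorithm~\ref{alg:grid}. If $V=0$, return $\bw_{\T_0}$. Otherwise take $L=\lceil\delta^{-1/2}\rceil$ and the grid $\T(L,R)$, which has $N\le\Sigma\delta^{-1/2}$ cells. Put $\delta'=2^{-R}V\delta/4$. By \eqref{eq:R}, $2^{-\Sigma}\le\delta'\le\delta\bar J^*/4$.

{\bf A staircase linear program.} In \eqref{eq:Psi}, impose $0\le s_j\le T$. Replace each $s_j^2/2$ by $T^2$ times the cost of a static flow of value $s_j/T$ in $\mathcal N_M$. This is a compact polyhedral approximation in the spirit of \cite{BN}. By Lemma~\ref{lem:gadget}(ii), some $M\le\Sigma$ gives a polyhedral function $\hat\Psi$ with $\Psi\le\hat\Psi\le\Psi+\delta'$.

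Choose a box $\mathcal Y$ that contains $\by(\W)$ in its interior, and a bound $\bar\chi$ for $\hat\Psi$ on $\mathcal Y$. Let $\mathcal E=\{(\by,\chi):\by\in\mathcal Y,\ \hat\Psi(\by)\le\chi\le\bar\chi\}$. Intersect each $\mathcal Q_r$ with a box that contains all feasible $(t,\bz(t))$. Then $\mathcal P_r$, $\mathcal Q_r$ and $\mathcal E$ are bounded projections of linear systems of size $\Sigma$. By the standard size bounds for polyhedra \cite[Chapter~10]{Schrijver}, all variables of these systems may be bounded by $2^\Sigma$ without changing the projections. A \emph{lift} of a point is a solution of the system that projects to it.

The linear program minimizes $\chi$. It has a lift of $\bw_n\in\mathcal P_r$ for each cell in $\I_r$, a lift of $(t_n,\bz_n)\in\mathcal Q_r$ for each grid point in $\I_r$, and a lift of $(\by_N,\chi)\in\mathcal E$. These are linked by $\bz_0=0$, $\by_0=0$ and
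\[
\bz_n=\bz_{n-1}+(t_n-t_{n-1})\bw_n,\qquad\by_n=\by_{n-1}+\by\bigl(\bw_n\mathbf 1_{(t_{n-1},t_n]}\bigr).
\]
Every feasible point gives $\bw\in\W$ with $\bar J(\bw)\le\chi$. By Theorem~\ref{thm:main}(ii), the optimal value is at most $(1+3\delta/8)\bar J^*+\delta'$. An additive error of $\delta'$ therefore suffices.

{\bf A well-centered point.} We find a feasible point at which every inequality either has slack at least $2^{-\Sigma}$ or is tight on the whole feasible set.

Omit the block $\mathcal E$ for the moment. The remaining system makes sense on any grid. A solution can be \emph{refined} by copying the lifts of $\bw_n$ and interpolating the lifts of $(t_n,\bz_n)$. It can be \emph{coarsened} by deleting points outside $\T_0$ and averaging the lifts of $\bw_n$ over the merged cells. In both cases the $\by_n$ are recomputed, and feasibility is preserved.

Let $\T_1$ consist of $\T_0$ and the midpoints of the base intervals. Compute, in time $\Sigma$, a relative interior point of the system on $\T_1$. Its positive slacks are at least $2^{-\Sigma}$. Refine it to $\T(L,R)$ and call the result $\bb u^\circ$. Suppose that an inequality is slack at some solution on $\T(L,R)$. There are three cases.
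\begin{itemize}
\item It belongs to a cell in $\I_r$. Coarsening to $\T_0$ and refining to $\T_1$ makes it slack on both halves of $\I_r$.
\item It belongs to a point of $\T_0$. It stays slack after coarsening to $\T_1$.
\item It belongs to a point $t_n$ inside $\I_r$. Coarsen to $\T_0\cup\{t_n\}$, refine to $\T_1\cup\{t_n\}$, and coarsen to $\T_1$. This makes it slack at the midpoint of $\I_r$.
\end{itemize}
In each case, the corresponding inequalities are slack at the relative interior point. The original inequality thus has slack at least $2^{-\Sigma}$ at $\bb u^\circ$. In the third case we use that the interpolation weight of the midpoint is at least $2^{-R}/L$.

Refinement does not change the final value of $\by$. So $\by_N^\circ$ has size $\Sigma$, and it lies in the interior of $\mathcal Y$. The fiber of the lifted $\mathcal E$ over $\by^\circ_N$ therefore meets the relative interior of the lifted $\mathcal E$. A relative interior point of this fiber, of size $\Sigma$, completes $\bb u^\circ$.

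{\bf Applying the solver.} Turn the inequalities that are tight at $\bb u^\circ$ into equations, and add nonnegative slack variables to the others. Supply all missing variable bounds by loose bounds of magnitude $2^\Sigma$. The feasible set is unchanged, and $R_0/r_0\le2^\Sigma$.

Group the variables and equations by the index $n$. Each group has size at most $\Sigma$, and the equations of group $n$ involve only the variables of groups $n-1$ and $n$. Pairs of consecutive groups of equations form a path decomposition of width at most $\Sigma$.

Redundant equations can be deleted in one sweep of $N\Sigma$ operations. At step $n$, keep a basis of those combinations of earlier equations that involve only the variables of group $n-1$. Test the new equations against this basis and each other, and then eliminate the variables of group $n-1$. The quoted result, with $\varepsilon=\min\{1/2,\delta'/R_0\}$, now takes $N\Sigma$ expected operations.
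\end{proof}

\section{Conclusion}

We showed that the robust PAdA problem can be solved to any accuracy by finite convex programs, with its exact objective and with exact robust feasibility. The saddle gap decreases quadratically in the number of cells. This order cannot be improved by moving breakpoints or by using polynomial pieces, and for nonnegative costs it is attained in nearly optimal time as a function of the accuracy.

Two questions remain. Our lower bounds have $m=1$, so they do not show that the dependence on the number of base intervals is optimal. They also concern controllers that are listed piece by piece, and leave open whether a compressed description can be computed faster.

\end{document}
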